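# Exact Coverage of Dependent Dirichlet Process Credible Intervals in Multivariate Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependent Dirichlet process (DDP) mixtures yield credible intervals for a conditional quantile at a given covariate value, but consistency theorems do not say how often these intervals contain the truth. We find the limiting coverage for the truncated DDP of Bhattacharya and Ghosal (2020), whose atoms are Ornstein–Uhlenbeck curves and whose kernel is an unknown normal mixture. The data follow a non-parametric location regression, and the kernel scales are bounded away from zero. We prove a pointwise Bernstein–von Mises theorem for the unsmoothed conditional geometric quantiles. With $N$ atoms, the posterior has exact scale $(nN)^{-1/4}$, and its variance is twice the sampling variance of its center. A 95% credible interval therefore has limiting coverage 99.44%, whatever the error law, design density and hyperparameters, and an 83.4% credible interval is an asymptotic 95% confidence interval. Simultaneous credible bands cover with probability tending to one, without inflation. The proof shows that the surplus components are not emptied: all curves merge and their weights become equal.

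## 1. Introduction

Quantile regression describes how the distribution of a response $Y\in\mathbb R^k$ changes with a covariate $X$. For $u$ in the open unit ball, the conditional geometric quantile of Chaudhuri (1996) is
$$
Q_{Y|x}(u)=\operatorname*{arg\,min}_{b\in\mathbb R^k}\int\{|y-b|-|y|-\langle u,b\rangle\}f(y|x)\,dy .
$$
When $k=1$, this is the ordinary quantile of order $(1+u)/2$.

Bhattacharya and Ghosal (2020) modeled $f(y|x)$ by a DDP mixture (MacEachern, 1999) and reported coordinate-wise credible intervals at selected values of $x$. They proved consistency after averaging the conditional law over a slowly shrinking window around $x$. The rate at a point, the shape of the posterior and the validity of the intervals were left open.

Support and consistency of covariate-dependent mixtures were studied by Barrientos et al. (2012), Pati et al. (2013) and Iturriaga et al. (2022); see Wade et al. (2023) for a survey. For other conditional density priors, Shen and Ghosal (2016), Norets and Pati (2017) and Norets and Stenborg Petterson (2026) obtained rates in integrated distances. Such results do not determine coverage, which can fail in non-parametric problems (Cox, 1993). The Bernstein–von Mises theorems of Castillo and Nickl (2014) use topologies too weak for evaluation at a point.

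Pointwise coverage is understood mainly for posteriors built on conjugate Gaussian regression. The closest work is that of Sniekers and van der Vaart (2015) on the Brownian motion prior. The variance ratio of two that we find already occurs in that conjugate model. Yoo and Ghosal (2016) and Yang et al. (2017) treated other Gaussian priors, and Chakraborty and Ghosal (2021) recalibrated over-covering intervals in monotone regression. We know of no published result on exact pointwise coverage for a DDP mixture.

The mixture posterior is neither Gaussian nor log-concave, and the model is not identifiable. The same conditional law can arise from coincident curves with a wide kernel, or from separated curves with a narrower one. These representations would give different posterior variances, so the problem is to find which one the posterior selects, and to do so at every covariate value.

We show that it selects coincident curves with equal weights. This differs from the behavior of finite-dimensional location mixtures, where stick-breaking priors empty the surplus components and a fixed, sufficiently high truncation preserves the contraction rate (Ascolani, 2026). In finite mixtures, the choice between emptying and merging depends on the prior for the weights (Rousseau and Mengersen, 2011). Here that prior plays no part in the limit, while the truncation level determines the length of every interval.

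Section 2 recalls the prior and Section 3 gives the assumptions. Section 4 states the theorems and the two estimates on which they rest. All proofs are in Section 5.

## 2. Overview on the Truncated Dependent Dirichlet Process

Let the covariate space be $[0,1]$ and let $\phi_\sigma$ be the $\mathrm N_k(0,\sigma^2I_k)$ density. After truncation at $N$ atoms (Ishwaran and James, 2001), the model is
$$
f(y|x)=\sum_{l=1}^N w_l\,q(y-\xi_l(x)),\qquad q=\int\phi_\sigma(\cdot-\eta)\,dH(\eta,\sigma).
$$
The curves are
$$
\xi_l(x)=\alpha_l+c_1x+W_l(x),
$$
where $\alpha_l\sim\mathrm N_k(c_0,\Sigma_0)$ and $W_l$ is a centered Gaussian process with covariance $\gamma e^{-\lambda|x-x'|}I_k$. All of these are independent, and are independent of the independent pair $(w,H)$. We write $\omega=2\gamma\lambda$ for the diffusion coefficient of $W_l$.

Bhattacharya and Ghosal (2020) use stick-breaking priors with gamma-distributed precisions for $w$ and $H$, and a normal–inverse-gamma base measure for $H$. In their simulations $N=20$.

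## 3. Multivariate Quantile Regression with the Truncated DDP

Let $h(f,g)=\|\sqrt f-\sqrt g\|_2$ be the Hellinger distance and let $\Pi$ denote the prior. We assume the following for all large $n$.

**(A1)** The data are $Y_i=\xi^\star(X_i)+\varepsilon_i$, $i\le n$, with $\xi^\star$ Lipschitz. The $X_i$ are i.i.d. with a positive Lipschitz density $p$ on $[0,1]$. The errors are i.i.d. and independent of the $X_i$, with density $q^\star=\int\phi_\sigma(\cdot-\eta)\,dH^\star$ for a compactly supported $H^\star$.

**(A2)** The truncation level satisfies $\log N=o(\log n)$, and $\Pi(|w-N^{-1}\mathbf 1|\le n^{-1/12})\ge\exp(-n^{1/3})$.

**(A3)** For some $\sigma_0>0$, both $H$ and $H^\star$ are supported on $\{\sigma\ge\sigma_0\}$, and $\Pi(h(q,q^\star)\le n^{-1/3})\ge\exp(-n^{1/3})$.

Thus $N$ may be fixed or grow like any power of $\log n$.

The priors of Section 2 satisfy the mass conditions once the base measure is restricted to $\sigma\ge\sigma_0$. Each stick or atom falls within $n^{-4}$ of a prescribed bounded value with probability at least $n^{-C}$. This gives (A2). It also gives (A3) when $H^\star$ is finite and $H$ has at least as many atoms.

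For a general $H^\star$ and an untruncated $H$, match the moments of $H^\star$ up to order $j=4(k+1)$ on cubes of side $n^{-1/j}$. Carathéodory's and Taylor's theorems give a mixture with $O(n^{1/4})$ atoms and $L^1$ error $O(n^{-1})$, and (A3) follows.

## 4. Posterior Normality and Coverage

Write $\Pi_n$ for the posterior and $Q^\star_{Y|x}(u)$ for the true quantile. Let $s=-\nabla\log q^\star$ and $\mathcal I=\mathrm E\,s(\varepsilon)s(\varepsilon)^T$. Define
$$
A_n(x)=\Big(\frac{n\omega p(x)}N\,\mathcal I\Big)^{1/2},\qquad
V_n(x)=\frac12\Big(\frac{\omega}{nNp(x)}\Big)^{1/2}\mathcal I^{-1/2},
$$
$$
\Delta_n(x)=V_n(x)\sum_{i=1}^n e^{-A_n(x)|X_i-x|}s(\varepsilon_i).
$$
Fix a non-degenerate compact interval $\mathfrak X_0\subset(0,1)$ and a number $u_0<1$. Assumptions (A1)–(A3) are in force throughout.

**Theorem 1.** *In probability,*
$$
\sup_{x\in\mathfrak X_0,\ |u|\le u_0}
\Big\|\Pi_n\big(Q_{Y|x}(u)\in\cdot\big)-\mathrm N_k\big(Q^\star_{Y|x}(u)+\Delta_n(x),\,V_n(x)\big)\Big\|_{\mathrm{TV}}\to0 .
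$$
*For each $x\in(0,1)$, $V_n(x)^{-1/2}\Delta_n(x)$ converges in distribution to $\mathrm N_k(0,\tfrac12I_k)$.*

For the next result, fix $u$, a coordinate $j$ and $z_0>0$, and let $\Phi$ be the standard normal distribution function. Let $C_n(x)$ be the equal-tailed credible interval of level $2\Phi(z_0)-1$ for $Q_{Y|x}(u)_j$. The *credible band* is centered at the pointwise posterior median and has half-width $b_n|C_n(x)|$. Here $b_n$ is the smallest number for which the band contains the whole curve on $\mathfrak X_0$ with posterior probability at least $2\Phi(z_0)-1$.

**Theorem 2.**

*(a) For every $x\in(0,1)$, $|C_n(x)|=(2z_0+o_P(1))V_n(x)_{jj}^{1/2}$ and*
$$
\mathrm P\big(Q^\star_{Y|x}(u)_j\in C_n(x)\big)\to2\Phi(\sqrt2\,z_0)-1 .
$$

*(b) The credible band contains the true quantile curve on all of $\mathfrak X_0$ with probability tending to one.*

The choices $z_0=1.96$ and $z_0=1.96/\sqrt2$ give the numbers in the abstract. Recalibration thus only requires reading different quantiles from the same posterior sample.

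Both theorems depend on the following description of the latent structure.

**Theorem 3.** *There is a sequence $t_n=n^{o(1)}$ such that the posterior probability of the following four inequalities tends to one in probability:*
$$
\max_l|w_l-1/N|\le t_nn^{-1/12},\qquad
\sup_{x\in\mathfrak X_0}\max_{l,l'}|\xi_l(x)-\xi_{l'}(x)|\le t_nn^{-1/6},
$$
$$
\inf_bh(q(\cdot-b),q^\star)\le t_nn^{-1/3},\qquad
\sup_{x\in\mathfrak X_0}h(f(\cdot|x),f^\star(\cdot|x))\le t_nn^{-1/4}.
$$

Informally, the truth is smoother than the prior curves, so the marginal likelihood favors the representation in which $f(\cdot|x)$ fluctuates least. Every representation fluctuates through the average curve, whose diffusion coefficient is $\omega/N$. Only coincident curves with equal weights have no other first-order fluctuation.

To make this precise we need some notation. Write $a\prec b$, or $a=O_\prec(b)$, if $|a|\le n^{o(1)}b$, where the $o(1)$ is non-random and uniform in all other variables. Powers of $N$ and $\log n$ are $O_\prec(1)$. Constants $C$ do not depend on $n$.

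Put $T=\lceil n^{1/6}\rceil$. Divide $[0,1]$ into $T^2$ equal *blocks* $B$, and each block into $T$ equal *cells* $c$. For a function on an interval $J$, let
$$
[v]_J=\sup_{x,x'\in J}\frac{|v(x)-v(x')|}{|x-x'|^{1/2}+n^{-3}} .
$$

Put $Z_l=\xi_l-\xi^\star$. For $z\in(\mathbb R^k)^N$, define
$$
\bar z=N^{-1}\sum_lz_l,\qquad d=z-\bar z\mathbf 1,\qquad f_z=\sum_lw_lq(\cdot-z_l),
$$
and define the paths $\bar Z$ and $D$ in the same way. The log-likelihood ratio on $J$ is
$$
\ell_J=\sum_{X_i\in J}\log(f_{Z(X_i)}/q^\star)(\varepsilon_i).
$$
Let $b_q$ minimize $h(q(\cdot-b),q^\star)$, and call the minimum $h_q$. Departure from the representation in Theorem 3 is measured by
$$
\mathfrak d(z)=T^{1/2}|w-N^{-1}\mathbf 1|+T^2h_q+T|d|+T^{3/2}h(f_z,q^\star),
\qquad
\mathfrak D_B=\sup_{x\in B}\mathfrak d(Z(x))+[Z]_B .
$$

Let $\psi(x)=c_1x-\xi^\star(x)$. On a block $B=[a,a']$, let $P_z$ be the law of
$$
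Z_l(x)=z_l+\psi(x)-\psi(a)+\sqrt\omega\,\beta_l(x),
$$
where the $\beta_l$ are independent standard Brownian motions vanishing at $a$. The process $\beta=\sqrt\omega N^{-1}\sum_l\beta_l$ is independent of $D$ and has variance $\omega/N$ per unit length. With $\bar p$ the value of $p$ at the midpoint of $B$, set
$$
\|v\|_n^2=n\bar p\int_Bv^T\mathcal Iv,\qquad
\Lambda_B(v)=\sum_{X_i\in B}\langle v(X_i),s(\varepsilon_i)\rangle-\tfrac12\|v\|_n^2,\qquad
M_B=E\,e^{\Lambda_B(\beta)} .
$$
Define $\Lambda_J$ similarly for other intervals.

Finally, $E^\star$ denotes expectation over the errors given the covariates. Lemma 4 below defines events $\Omega_B$, each depending only on the observations in $B$, whose intersection $\Omega$ has probability tending to one.

**Lemma 1.** *Fix $0<\kappa\le1/100$. Uniformly in $B,w,q,z$, for large $n$,*
$$
E^\star\big[1_{\Omega_B}M_B^{-1}E_ze^{\ell_B}\big]\le e^{O_\prec(1)},
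\qquad
E^\star\big[1_{\Omega_B}M_B^{-1}E_z(e^{\ell_B};\,\mathfrak D_B>n^\kappa)\big]\le e^{-n^{\kappa/20}} .
$$

**Lemma 2.** *Let $1\le t\le n^{1/100}$ and $\mathfrak d(z),\mathfrak d(z')\le t$. On $\Omega_B$, the measure*
$$
E_z\big(e^{\ell_B};\ \sup\nolimits_B|Z-z|\le1,\ Z(a')\in dz'\big)
$$
*has density at least $M_Be^{-O_\prec(t^4)}$ at $z'$.*

Together these lemmas determine the best log marginal likelihood of a block up to $n^{o(1)}$, although the block contains about $n^{2/3}$ observations.

**Remark.** The theorems concern the geometric quantile of the conditional law. Bhattacharya and Ghosal (2020) compute with the sum of a latent curve and the quantile $Q_q(u)$ of the kernel. By Theorem 3, Lemma 3(a) and (5.12) below, $\sum_lw_l\xi_l(x)+Q_q(u)$ differs from $Q_{Y|x}(u)$ by $O_\prec(n^{-1/3})$ under the posterior. Theorem 2(a) therefore holds for this weighted version too. We make no such claim for a single latent curve.

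**Remark.** The restrictions to a location truth, a truncated DDP and scales bounded below are all used in the proofs. We do not determine the coverage for heteroscedastic truths or for $N=\infty$.

## 5. Proofs

For functions of $y$, $\mathrm E$ is integration against $q^\star$ and $\|\cdot\|$ is the norm of $L^2(q^\star)$. A function of $y$, possibly also depending on a parameter, is *tame* if every partial derivative of order $j\ge0$ is bounded by $C_j(1+|y|)^{C_j}$. We fix the constants $C_j$ large enough for the finitely many families used below.

### 5.1. Normal mixtures

**Lemma 3.**

*(a) We have $h(f_z,f_{z'})\le C|z-z'|$ and $h\big(f_z,q(\cdot-\sum_lw_lz_l)\big)\le C|d|^2$.*

*(b) As functions of $(z,y)$, $\log(f_z+q^\star)$ is tame everywhere, and $\log f_z$ is tame where $h(f_z,q^\star)\le1/2$.*

*(c) Let $g$ be a density for which $r=\log(g/q^\star)$ is tame, and put $h=h(g,q^\star)$. Then*
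$$
h^2\le-\mathrm Er\prec h^2+n^{-2},\qquad \|r\|+\|\nabla r\|+\|\nabla^2r\|\prec h+n^{-1}.
$$

Bounds of the last type for normal mixtures go back to Jiang and Zhang (2009).

*Proof.* (a) By joint convexity of $h^2$, we may take $q=\phi_\sigma$. The first inequality is then standard. For the second, put $y_l=z_l-\sum_jw_jz_j$. The chi-square divergence equals $\sum_{l,l'}w_lw_{l'}e^{\langle y_l,y_{l'}\rangle/\sigma^2}-1$. Its linear term vanishes, so it is at most $C|d|^4$ for $|d|\le1$.

(b) For $R\ge1$ and $\sigma\ge\sigma_0$,
$$
|\partial^\nu\phi_\sigma|\le C_\nu\big(R^{|\nu|}\phi_\sigma+e^{-R^2/4}\big).
$$
Integrating this and taking $R=C(1+|y|)$ proves tameness whenever the mixture is at least $e^{-C(1+|y|^2)}$. This lower bound is clear for $f_z+q^\star$.

If $h(f_z,q^\star)\le1/2$, then $f_z(y_0)\ge1/C$ for some $|y_0|\le C$. Since $f_z(y)e^{|y|^2/(2\sigma_0^2)}$ is log-convex,
$$
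f_z(y_0)^2\le e^{|y-y_0|^2/\sigma_0^2}f_z(y)f_z(2y_0-y).
$$
The lower bound follows because $f_z\le C$.

(c) The first inequality is standard. With $r_-=\max(-r,0)$, both $r^2$ and $e^r-1-r$ are at most $C(1+r_-)^2(e^{r/2}-1)^2$. Splitting the integrals at $|y|=\log n$ gives the bounds on $\|r\|$ and $-\mathrm Er$.

Let $a_j=n^{-1}+\max_{|\nu|\le j}\|\partial^\nu r\|$. Integration by parts and $|s(y)|\le C(1+|y|)$ give $a_j^2\prec a_{j-1}a_{j+1}$. Each $a_j$ is bounded, so $a_2\prec a_0^{1-2/j}$ for every fixed $j>2$. Since $a_0\ge n^{-1}$, this means $a_2\prec a_0$. ∎

We next split $f_z$ into a location and a shape. Suppose $h(f_z,q^\star)<n^{-1/20}$. By Lemma 3, the function $b\mapsto\mathrm E\log f_z(\cdot+b)$ has Hessian $-\mathcal I+o(1)+O(|b|)$, and its gradient at zero is $O_\prec(h(f_z,q^\star)+n^{-1})$. It therefore has a unique critical point $\zeta(z)$ in a fixed small ball.

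If two translates of $z$ both satisfy this condition, their shift is small, because
$$
h(q^\star(\cdot-b),q^\star)\ge C^{-1}\min(1,|b|). \tag{5.1}
$$
By uniqueness, $\zeta$ is translation equivariant, and we extend it to all translates. We can then write
$$
\zeta(z)=\bar z+\theta(d),\qquad f_z=(q^\star e^{r_d})(\cdot-\zeta(z)),\qquad \mathrm E\nabla r_d=0. \tag{5.2}
$$
By the implicit function theorem, $\theta$ has bounded partial derivatives of each positive order, and $r_d(y)$ is tame in $(d,y)$.

Put $\chi(d)=h(q^\star e^{r_d},q^\star)$. When $h(f_z,q^\star)<n^{-1/20}$,
$$
|\zeta(z)|+\chi(d)\prec h(f_z,q^\star)+n^{-1},\qquad h(f_z,q^\star)\le\chi(d)+C|\zeta(z)|. \tag{5.3}
$$
For $h_q+|d|\le n^{-1/10}$, Lemma 3(a) now gives
$$
\chi(d)\prec h_q+|d|^2+n^{-1},\qquad h_q\le\chi(d)+C|d|^2. \tag{5.4}
$$

Let $\rho(d)$ and $e(d)$ be the operator norms of the derivatives $\dot r_d$ and $\dot\theta(d)$ of $d\mapsto r_d\in L^2(q^\star)$ and $d\mapsto\theta(d)$. Write $g=q^\star e^{r_d}$, $q_l=q(\cdot+\zeta-z_l)$ and $\Theta_l=\partial\zeta/\partial z_l$. Then
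$$
\nabla_{z_l}r_d=\frac{\Theta_l^T\nabla g-w_l\nabla q_l}{g},\qquad |\Theta_l-N^{-1}I_k|\le e(d). \tag{5.5}
$$
At $d=0$ we have $\nabla_{z_l}\log f_z=-w_l\nabla\log f_z$, so $\Theta_l=w_lI_k$. Hence
$$
\rho(0)=0,\qquad e(0)=|w-N^{-1}\mathbf 1|. \tag{5.6}
$$

### 5.2. Expansion of the likelihood

Let $\mathbb G_JF$ denote $\sum_{X_i\in J}F(X_i,\varepsilon_i)$ minus its unconditional expectation.

**Lemma 4.** *With probability tending to one, the following event $\Omega_B$ holds for every block $B$. Each cell of $B$ contains at most $CT^3$ observations, all with $|\varepsilon_i|\le\log n$. No $X_i$ lies in $[a'-n^{-3},a']$. For $J$ equal to $B$ or one of its cells, every tame $\varphi$ and every continuous $v$,*
$$
\mathbb G_J\{v(x)\varphi(y)\}\prec\big(1+\sqrt{n|J|}\,\|\varphi\|\big)\big(\sup\nolimits_J|v|+|J|^{1/2}[v]_J\big). \tag{5.7}
$$

*Proof.* Only (5.7) needs an argument. We may truncate $\varphi$ to $|y|\le\log n$. On that ball, the logarithm of the $n^{-2}$-covering number of the tame functions in supremum norm is at most $n^{2k/j+o(1)}$ for every $j$. It is therefore $n^{o(1)}$.

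We use Bernstein's inequality in Hilbert space (Pinelis, 1994). If independent centered vectors have norms at most $b$ and total second moment at most $\sigma^2$, the norm of their sum exceeds $C(\sigma\sqrt y+by)$ with probability at most $2e^{-y}$.

Apply this to each $\varphi$ in the net and each dyadic partition $\{J'\}$ of $J$ with mesh at least $n^{-6}$. A union bound gives, simultaneously,
$$
\Big(\sum_{J'}(\mathbb G_{J'}\varphi)^2\Big)^{1/2}\prec1+\sqrt{n|J|}\,\|\varphi\| .
$$
Approximate $v$ on these partitions by its values at left endpoints. The difference of two successive approximations has a coefficient vector of Euclidean length at most $C|J|^{1/2}[v]_J$. The finest approximation has error at most $Cn^{-3}[v]_J$. The Cauchy–Schwarz inequality, summed over the $O(\log n)$ levels, proves (5.7). ∎

For a location path $v$ and a path $D$, put
$$
R_J(D)=\sum_{X_i\in J}r_{D(X_i)}(\varepsilon_i),\qquad
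\ell_J(v,D)=\sum_{X_i\in J}\log\frac{(q^\star e^{r_{D(X_i)}})(\varepsilon_i-v(X_i))}{q^\star(\varepsilon_i)} .
$$
Thus $\ell_J=\ell_J(\zeta,D)$, where $\zeta(x)$ stands for $\zeta(Z(x))$. Let $x_c$ be the left endpoint of the cell $c$.

**Lemma 5.** *The following hold on $\Omega_B$, for cells $c\subset B$.*

*(a) For every path, $\ell_c\le-C^{-1}T^3h^2(f_{Z(x_c)},q^\star)+O_\prec(1+[Z]_c^2)$.*

*(b) If $U_c=1+T^{3/2}\{\sup_c|v|+\chi(D(x_c))\}+[v]_c+[D]_c$ is at most $T$, then*
$$
\ell_c(v,D)=\Lambda_c(v)+R_c(D)+O_\prec(T^{-3/2}U_c^3).
$$
*The same expansion holds when $r$ is replaced by zero.*

*(c) If $1\le t\le n^{1/100}$, $\chi(d)\prec T^{-1}$ and $T\sup_B|D-d|+[D]_B\prec t$, then*
$$
\mathbb G_Br_D\prec T^2\|r_d\|+T\rho(d)t+t^2 .
$$

*Proof.* (a) Following Birgé and Massart (1993), use $\log(f_z/q^\star)\le2\varphi_z$ with $\varphi_z=\log\{(f_z+q^\star)/(2q^\star)\}$. Write $h_c=h(f_{Z(x_c)},q^\star)$. By Lemma 3, the expected sum of $\varphi_Z$ over the cell is at most $-C^{-1}T^3h_c^2+C[Z]_c^2$.

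Expand $\varphi_Z$ about $Z(x_c)$. By (5.7), the constant term contributes $O_\prec(1+T^{3/2}h_c)$ to $\mathbb G_c$, and the linear term contributes $O_\prec([Z]_c)$. The remainder contributes $O_\prec([Z]_c^2)$, by counting observations.

(b) Expand to second order in $v$. Since $|v|\le T^{-3/2}U_c$, the cubic remainders sum to $O_\prec(T^{-3/2}U_c^3)$. The terms from $\log q^\star$ give $\Lambda_c(v)$ up to $O_\prec(T^{-3/2}U_c^2)$, by (5.7) and $|p-\bar p|\le CT^{-2}$.

Apart from $R_c(D)$, what remains is the sum of $-\langle v,\nabla r_D\rangle+\frac12v^T\nabla^2r_Dv$. The first term has mean zero by (5.2). Lemma 3 and (5.3) give
$$
\|\nabla r_D\|+\|\nabla^2r_D\|\prec T^{-3/2}U_c,
$$
so the second has total mean $O_\prec(T^{-3/2}U_c^3)$.

For the centered sums, expand also in $D-D(x_c)$. The term $\langle v,\nabla r_{D(x_c)}\rangle$ contributes $O_\prec(T^{-3/2}U_c^2)$, by (5.7) and the last display. Terms of total degree two in $(v,D-D(x_c))$ obey the same bound by (5.7). The rest is cubic.

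(c) Expand $r_D$ about $d$ to order four. By (5.7), the terms of orders $0$, $1$ and $j\ge2$ contribute $O_\prec(1+T^2\|r_d\|)$, $O_\prec(1+T\rho(d)t)$ and $O_\prec(T^2(t/T)^j)$. The remainder contributes $O_\prec(T^4(t/T)^5)=O_\prec(1)$. ∎

### 5.3. Integrating out the average curve

Let $\|g\|_{\mathbb H}^2=(N/\omega)\int_B|g'|^2$, for $g(a)=0$, be the Cameron–Martin norm of $\beta$. For a continuous function $m$ on $B$, define
$$
\hat m=\operatorname*{arg\,min}_g\big\{\|m-g\|_n^2+\|g\|_{\mathbb H}^2\big\},\qquad v=m-\hat m .
$$
These maps are linear and do not involve the data. Let $\tilde P$ have density $e^{\Lambda_B(\beta)}/M_B$ with respect to the law of $\beta$. Put $[m]'=\max_{c\subset B}[m]_c$ and $\|v\|_*=T^{3/2}\sup_B|v|+[v]_B$.

**Lemma 6.**

*(a) We have $M_B\ge e^{-CT}$, and for every functional $F\ge0$,*
$$
E\big[F(\beta+m)e^{\Lambda_B(\beta+m)}\big]=M_B\exp\{\Lambda_B(v)-\tfrac12\|\hat m\|_{\mathbb H}^2\}\,\tilde EF(\beta+v). \tag{5.8}
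$$

*(b) We have $\|\hat m\|_{\mathbb H}\le\|m\|_n$ and*
$$
\|v\|_n^2+\|\hat m\|_{\mathbb H}^2\prec T^3|m(a)|^2+\sum_c[m]_c^2 .
$$
*For constant $m$, also $T^{3/2}|m|\prec\|\hat m\|_{\mathbb H}$.*

*(c) We have $\|v\|_*\prec T^{3/2}|m(a)|+[m]'$. On $\Omega_B$,*
$$
\sum_{X_i\in B}\langle v(X_i),s(\varepsilon_i)\rangle\prec T^{3/2}|m(a)|+T[m]' .
$$

*(d) On $\Omega_B$, for $t\ge1$, the bound $\|\beta\|_*\prec t$ holds with $\tilde P$-probability at least $1-e^{-t^2}$. At any point $y$ with $|y|\prec tT^{-3/2}$, the $\tilde P$-density of $\beta(a')$ is at least $e^{-O_\prec(t^2)}$. Given $\beta(a')=y$, we have $\|\beta\|_*\prec t$ with probability at least $1/2$.*

*Proof.* Let $A=(n\omega\bar p\,\mathcal I/N)^{1/2}$. Its eigenvalues are of order $T^3/\sqrt N$.

(a) Symmetry of $\beta$ and the Cameron–Martin formula give
$$
M_B\ge Ee^{-\|\beta\|_n^2/2}=\{\det\cosh(A/T^2)\}^{-1/2}\ge e^{-CT}.
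$$
For (5.8), remove the shift $\hat m$ by the Cameron–Martin theorem, and use
$$
\Lambda_B(\beta+v)=\Lambda_B(\beta)+\Lambda_B(v)-\langle v,\beta\rangle_n .
$$
The two additional terms linear in $\beta$ cancel, because the minimizer satisfies $\langle\hat m,\cdot\rangle_{\mathbb H}=\langle v,\cdot\rangle_n$.

(b) For the upper bounds, compare $\hat m$ with zero, and with the piecewise linear function that vanishes at $a$ and equals $m$ at the other cell endpoints. The minimizer solves
$$
-\hat m''+A^2\hat m=A^2m,\qquad \hat m(a)=\hat m'(a')=0.
$$
For constant $m$, this gives $v(x)=\cosh(A(a'-x))\cosh(A/T^2)^{-1}m$, and the lower bound follows.

(c) For constant $m$, use this formula and sum (5.7) over cells. If $m(a)=0$, extend $m$ to be odd about $a$ and even about $a'$. Then $\hat m$ is the convolution of this extension with $\frac12Ae^{-A|\cdot|}$, so $\|v\|_*\prec[m]'$. Now apply (5.7) on $B$. Linearity gives the general case.

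(d) Under $\tilde P$, the process is Gaussian. Its covariance $\Gamma$ is the Green function of $(N/\omega)(-\partial^2+A^2)$ with the boundary conditions above, and its mean is $\sum_{X_i\in B}\Gamma(\cdot,X_i)s(\varepsilon_i)$. The kernel $\Gamma$ is obtained by reflection from $(\omega/2N)A^{-1}e^{-A|x-x'|}$. Thus
$$
T^3|\Gamma|+|\nabla\Gamma|\prec e^{-T^3|x-x'|/(C\sqrt N)}.
$$
Summing (5.7) over cells bounds the mean by $O_\prec(T^{-3/2})$.

For $|x-x'|\le T^{-3}$, the function $\Gamma(x,\cdot)-\Gamma(x',\cdot)$ has supremum $O_\prec(|x-x'|)$ and cell seminorms $O_\prec(|x-x'|^{1/2})$, with the same exponential decay. So the mean has $*$-norm $O_\prec(1)$.

The centered process has variance $O_\prec(T^{-3})$ and increment variance at most $C|x-x'|$. Gaussian chaining and concentration give the first claim.

Finally, $\Gamma(a',a')=(\omega/N)A^{-1}\tanh(A/T^2)$ gives the density bound. Conditioning on $\beta(a')=y$ decreases the covariance. It changes the mean by $\Gamma(\cdot,a')\Gamma(a',a')^{-1}(y-\tilde E\beta(a'))$, which has $*$-norm $O_\prec(t)$. ∎

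### 5.4. The block estimates

*Proof of Lemma 1.* Define a measure on paths by
$$
\mu(\mathcal A)=E^\star\big[1_{\Omega_B}M_B^{-1}E_z(e^{\ell_B};\mathcal A)\big].
$$

**Step 1: a first localization.** Since $E^\star e^{\ell_B}=1$, Lemma 6(a) gives $\mu\le e^{CT}P_z$. By Gaussian concentration, $\sum_c[Z]_c^2\prec T$ outside a set of $P_z$-probability $e^{-T\log n}$. Together with Lemma 5(a), this shows that all but $e^{-T}$ of the mass of $\mu$ lies in a set $\mathcal C$ on which
$$
\sum_c\big\{[Z]_c^2+T^3h^2(f_{Z(x_c)},q^\star)\big\}\prec T .
$$
We may assume that $\mathcal C$ is non-empty.

On $\mathcal C$ we have $\sup_Bh(f_Z,q^\star)\prec T^{-1}$, so (5.2) applies. The pair $(\zeta,D)$ satisfies $\sum_cU_c^2\prec T$, and hence $T^{-3/2}\sum_cU_c^3\prec1$. Lemma 5(b) yields
$$
\ell_B=\Lambda_B(\zeta)+R_B(D)+O_\prec(1).
$$

**Step 2: cancellation of $M_B$.** Write $\zeta=\beta+m$, where $m=\bar z+\psi-\psi(a)+\theta(D)$, and let $v=m-\hat m$. The paths $D$ arising from $\mathcal C$ belong to a set $\mathcal D$ on which
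$$
\sum_c\{[D]_c^2+T^3\chi^2(D(x_c))\}\prec T .
$$
For these paths, Lemma 6(b) gives $\|v\|_n^2+\|\hat m\|_{\mathbb H}^2\prec T$. Moreover,
$$
[v]_c^2\le2[m]_c^2+2\int_c|\hat m'|^2,\qquad
T^3\sup_c|v|^2\le CT^6\int_c|v|^2+C[v]_c^2 .
$$
So $(v,D)$ also satisfies $\sum_cU_c^2\prec T$.

Now read Lemma 5(b) backwards. Up to $O_\prec(1)$, both $\Lambda_B(v)+R_B(D)$ and $\Lambda_B(v)$ are log-likelihood ratios of probability models that do not depend on the errors. On $\Omega_B$, their exponentials therefore have $E^\star$-expectation at most $e^{O_\prec(1)}$. Integrating over $\beta$ by (5.8), we obtain
$$
\begin{aligned}
\mu(\mathcal C,\ D\in\mathcal A_1,\ \zeta-v\in\mathcal A_2)
\le{}& e^{O_\prec(1)}\sup_{\Omega_B}\tilde P(\mathcal A_2)\\
&\times E_z\Big[1_{\mathcal D\cap\mathcal A_1}\,e^{-\|\hat m\|_{\mathbb H}^2/2}\min\Big(1,\sup_{\Omega_B}e^{R_B(D)}\Big)\Big].
\end{aligned}\tag{5.9}
$$
This proves the first assertion.

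Put $t=n^{\kappa/20}$, and call a set *negligible* if its $\mu$-measure is at most $\exp(-t^2n^{-o(1)})$. By (5.9), Gaussian concentration and Lemma 6(d), outside a negligible set,
$$
[D]_B\le t,\qquad\|\hat m\|_{\mathbb H}\le t,\qquad\|\zeta-v\|_*\le t. \tag{5.10}
$$
We impose these inequalities from now on, and write $d=D(a)$, $\rho=\rho(d)$ and $e=e(d)$.

**Step 3: other fluctuations must be small.** By Taylor's theorem,
$$
\|r_D-r_d-\dot r_d(D-d)\|+|m-m(a)-\dot\theta(d)(D-d)|\prec t^2T^{-2}.
$$
Let $S=T^6\int_B\chi^2(D)$. Lemma 3(c), applied where $\chi(D)$ is smallest, gives $T^2\|r_d\|\prec\sqrt S+T\rho t+t^2$. Lemmas 3(c) and 5(c) then give
$$
R_B(D)\le-C^{-1}S+O_\prec(T\rho t+t^2).
$$
By (5.9), the set $\{S>t^2(T\rho+t)\}$ is negligible.

Suppose that $T\rho>t^5$. On the remaining paths,
$$
T^6\int_B\|r_d+\dot r_d(D-d)\|^2\prec t^2T\rho .
$$
Projection on the leading singular direction of $\dot r_d$ gives a real Brownian motion with variance $\omega\rho^2$ per unit length. For a standard Brownian motion $\beta_0$ with any starting point, Anderson's inequality and the Laplace transform used in Lemma 6(a) give
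$$
P\Big(\int_0^\delta\beta_0^2\le y\Big)\le\sqrt2\,e^{-\delta^2/(8y)}.
$$
Our event thus has $P_z$-probability at most $\exp(-T\rho t^{-2}n^{-o(1)})$, and is negligible by (5.9).

Suppose next that $T^{1/2}e>t^3$. Let $m^0=m(a)+\dot\theta(d)(D-d)$. By (5.10) and Lemma 6(b), $\|\hat m^0\|_{\mathbb H}\prec t^2$.

Expand $m^0$ in the orthonormal sine basis of $B$ with frequencies $\nu_j=(j-\frac12)\pi T^2$. The vectors $\nu_jm_j^0$ are independent Gaussian with covariance $\omega\dot\theta\dot\theta^T$, and
$$
\hat m_j^0=(A^2+\nu_j^2)^{-1}A^2m_j^0 .
$$
We have $|\hat m_j^0|\ge|m_j^0|/2$ for the first $K\ge T/(C\sqrt N)$ indices. Hence $\|\hat m^0\|_{\mathbb H}^2$ stochastically dominates $e^2/4$ times a chi-square variable with $K$ degrees of freedom. Since $e^2K\ge t^6n^{-o(1)}$, the event $\|\hat m^0\|_{\mathbb H}\prec t^2$ has probability at most $\exp(-K/16)$. It is again negligible.

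We may therefore assume
$$
\rho\le t^5T^{-1},\qquad e\le t^3T^{-1/2},\qquad S\le2t^7 .
$$

**Step 4: identification.** Let $F$ be the right side of the identity in (5.5), evaluated at $z$. We have $\|F\|\le C\rho$. Also $\int|F|^2g\le C$, because normal mixtures with $\sigma\ge\sigma_0$ have bounded Fisher information. As $h(g,q^\star)\prec T^{-1}$, the Cauchy–Schwarz inequality gives
$$
\int|\Theta_l^T\nabla g-w_l\nabla q_l|=\int|F|g\prec t^5T^{-1}.
$$

Take Fourier transforms $\mathcal F$ on a fixed annulus $\tau_0/2\le|\tau|\le\tau_0$ where $|\mathcal Fq^\star|\ge3/4$. On this annulus,
$$
w_l\,e^{i\langle\tau,z_l-\zeta(z)\rangle}\frac{\mathcal Fq(\tau)}{\mathcal Fg(\tau)}
=\frac{\tau^T\Theta_l\tau}{|\tau|^2}+O_\prec(t^5T^{-1}).
$$
The first term on the right is real and within $e$ of $1/N$. Divide the equations for two indices $l,l'$, and compare moduli and arguments. This gives
$$
|w-N^{-1}\mathbf 1|\prec t^5T^{-1/2},\qquad |e^{i\langle\tau,z_l-z_{l'}\rangle}-1|\prec t^5T^{-1}.
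$$
The second bound holds throughout the annulus, so $|d|\prec t^5T^{-1}$. By (5.10), the same bound holds for $\sup_B|D|$. Apply (5.4), first at a point where $\chi^2(D)\le ST^{-4}$ and then everywhere, to get
$$
h_q+\sup_B\chi(D)\prec t^{10}T^{-2}.
$$

Finally, $[m]_B\prec et+t^2/T\prec t^4T^{-1/2}$. Apply Lemma 6(b) separately to $m(a)$ and $m-m(a)$. Together with (5.10), it gives $T^{3/2}|m(a)|\prec t^4$. Lemma 6(c) and (5.10) then give $\|\zeta\|_*\prec t^4$.

By (5.2) and (5.3), $\mathfrak D_B\prec t^{10}=n^{\kappa/2}$ outside negligible sets. This proves the second assertion. ∎

*Proof of Lemma 2.* We have $|d|,|d'|\le t/T$ and $|\zeta(z)|,|\zeta(z')|\prec tT^{-3/2}$. The transition density of $D$ from $d$ to $d'$ is at least $e^{-O_\prec(t^2)}$.

Given these endpoints, $D$ is their linear interpolant plus a centered Brownian bridge $D^\circ$. Restrict to an event of probability at least $3/4$ on which $[D^\circ]_B\prec1$. Then $\sup_B|D|\prec t/T$, and (5.4) gives $\sup_B\chi(D)\prec t^2T^{-2}$. Lemma 3(c), Lemma 5(c) with base point zero, and (5.6) show that $R_B(D)\prec t^4$.

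Define $m$ and $v$ as in Step 2, and write $m=m_1+\dot\theta(0)D^\circ$. By (5.6) and Taylor's theorem,
$$
T^{3/2}|m_1(a)|\prec t,\qquad [m_1]'\prec t^2T^{-1},\qquad [\dot\theta(0)D^\circ]'\prec tT^{-1/2}.
$$
Lemma 6 gives $\|v\|_n^2+\|\hat m\|_{\mathbb H}^2\prec t^2$ and $\|v\|_*\prec t$.

The contribution of $m_1$ to the linear term of $\Lambda_B(v)$ is $O_\prec(t^2)$, by Lemma 6(c). The other contribution is odd in $D^\circ$, so it is non-negative with probability at least $1/2$. Hence, with probability at least $1/4$,
$$
R_B(D)+\Lambda_B(v)-\tfrac12\|\hat m\|_{\mathbb H}^2\ge-O_\prec(t^4).
$$

For each such $D$, apply (5.8) and Lemma 6(d) at $y=\zeta(z')-v(a')$, keeping only paths with $\|\zeta\|_*\prec t$. These paths satisfy $\sup_B|Z-z|\le1$. On them, the total error in Lemma 5(b) is $O_\prec(T^{-1/2}t^3)=o(1)$. The change of variables from $(\bar z',d')$ to $z'$ contributes only a power of $N$. Multiplying the lower bounds proves the lemma. ∎

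### 5.5. The main theorems

*Proof of Theorem 3.* Extend the reference law $P_z$ to $[0,1]$. By Girsanov's and Itô's formulas, the prior law of $Z$ given $\alpha$ has density
$$
\Big(\frac{e^\lambda}{2\pi\gamma}\Big)^{kN/2}
\exp\Big\{-\frac1{4\gamma}\Big(|W(0)|^2+|W(1)|^2+\lambda\int_0^1|W|^2\Big)\Big\} \tag{5.11}
$$
with respect to $dz\,P_z$, where $W_l=Z_l-\psi-\alpha_l$. Call the block endpoints *grid points*.

**Step 1: most blocks.** To bound the marginal likelihood below, restrict $(w,q)$ to the sets in (A2) and (A3). Also require $\max_l|\alpha_l|\le1$, and $|Z|\le n^{-1}$ at every grid point. By Lemma 2, on $\Omega$ the marginal likelihood ratio is at least
$$
e^{-O_\prec(T^2)}\prod_BM_B .
$$

For upper bounds, (5.11) is at most $C^N$ times a probability density for $Z(0)$. Given the covariates, different blocks contain independent errors. By the Markov property, the bounds of Lemma 1 can therefore be multiplied over blocks.

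Consequently, the expected posterior probability on $\Omega$ that at least $T^2/\log n$ blocks have $\mathfrak D_B>n^\kappa$ is at most
$$
2^{T^2}\exp\{O_\prec(T^2)-T^2n^{\kappa/20}/\log n\}\to0 .
$$
Keeping the integral in (5.11) excludes $\int|W|^2>T^2n^\kappa$ in the same way. Since $\kappa$ is arbitrary, both conclusions hold with $n^\kappa$ replaced by some sequence $n^{o(1)}$.

By (5.1) and Lemma 3(a), $\mathfrak d(z)\le n^{1/100}$ implies $|z-b_q\mathbf 1|\le1$. Thus the posterior concentrates on a set $\mathcal G$ of values $(w,q,\alpha)$ satisfying
$$
\mathfrak d(b_q\mathbf 1)\prec1,\qquad|\alpha-b_q\mathbf 1|\prec T .
$$

**Step 2: every interior block.** We use a contour argument of Peierls type. Fix $\kappa\le1/100$ and put $\kappa_1=\kappa/100$. Call a grid point *good* if $\mathfrak d(Z)\le n^{\kappa_1}$ there. By Step 1, we may assume that there are good points on both sides of a neighborhood of $\mathfrak X_0$.

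Suppose that a block $B_0$ meeting $\mathfrak X_0$ has $\mathfrak D_{B_0}>n^\kappa$. Let $x_-$ be the last good point at or before its left endpoint. Let $x_+$ be the first good point strictly after its right endpoint.

Fix the triple $(x_-,B_0,x_+)$, and let $\mathcal A$ be the corresponding event intersected with $\mathcal G$. Suppose $[x_-,x_+]$ contains $j$ blocks. At least $j-4$ of them, other than $B_0$ and the last one, begin at a point that is not good.

Integrate the likelihood and the factor $\exp\{-\frac\lambda{4\gamma}\int_{x_-}^{x_+}|W|^2\}$ over the path between $x_-$ and $x_+$. This gives a kernel $\mathcal K(Z(x_-),Z(x_+))$, and restricting to $\mathcal A$ gives a kernel $\mathcal K^{\mathcal A}$. Then
$$
\Pi_n(\mathcal A)\le\frac{\int\mathcal K^{\mathcal A}\,d\nu}{\int\mathcal K\,d\nu},
$$
where $\nu$ collects all the other factors. We restrict $\nu$ to $\mathcal G$ and to good values at $x_\pm$, and normalize it to be a probability. It depends only on observations outside $[x_-,x_+]$.

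For the denominator, keep the intermediate grid values within $n^{-1}$ of $b_q\mathbf 1$. Along the paths of Lemma 2, $\int_B|W|^2\prec1$ in each block. So, on $\Omega$,
$$
\mathcal K\ge\exp\{-O_\prec(j+n^{4\kappa_1})\}\prod_{B\subset[x_-,x_+]}M_B .
$$

For the numerator, drop the factor involving $W$. The last block has no observation in its final interval of length $n^{-3}$. Its kernel is therefore at most $(Cn^3)^{kN/2}E_ze^{\ell_B}$. Now average over the errors in $[x_-,x_+]$, which are independent of $\nu$, and multiply the bounds of Lemma 1:
$$
E^\star[1_\Omega\Pi_n(\mathcal A)]
\le\exp\big\{O_\prec(j+n^{4\kappa_1})-(j-4)_+n^{\kappa_1/20}-n^{\kappa/20}\big\}.
$$
Since $4\kappa_1<\kappa/20$, the sum over the $O(T^6)$ triples tends to zero.

As $\kappa$ is arbitrary, the posterior concentrates on an event $\mathcal E_n\subset\mathcal G$ on which $\mathfrak D_B\prec1$ for every block meeting $\mathfrak X_0$. This implies the theorem. ∎

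*Proof of Theorem 1.* We first record a stability bound. For a density $g$, the gradient of the quantile objective at $b$ is
$$
\int\frac{b-y}{|b-y|}\,g(y)\,dy-u .
$$
Replacing $q^\star$ by $g$ changes it by at most $\|g-q^\star\|_1$. For $q^\star$, its derivative is continuous and positive definite. By convexity, for $g$ close enough to $q^\star$,
$$
\sup_{|u|\le u_0}|Q_g(u)-Q_{q^\star}(u)|\le Ch(g,q^\star). \tag{5.12}
$$

Work on $\Omega$, and take $\mathcal E_n$ from the preceding proof for a slightly larger interval. For $x\in\mathfrak X_0$, let $J$ be a union of $T$ cells centered within one cell length of $x$. Use $\bar p=p(x)$ on $J$; Lemma 5(b) is unaffected.

Condition on $w,q,\alpha,D$ and on $\bar Z$ outside the interior of $J$. On $\mathcal E_n$, by (5.3), (5.4) and (5.6), these variables satisfy
$$
T\sup_J|D|+[D]_J+T^2\sup_J\chi(D)+T^{1/2}[\theta(D)]_J\prec1,
$$
and $|\zeta|\prec T^{-3/2}$ at both endpoints. Fix such values. Under the reference law, $\zeta$ on $J$ is a centered Brownian bridge plus a function $m$ with
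$$
\sup_J|m|\prec T^{-3/2},\qquad[m]_J\prec T^{-1/2}.
$$

Let $\mathsf N$ be this Gaussian law tilted by $e^{\Lambda_J(\zeta)}$. The calculation in Lemma 6 applies with zero boundary conditions at both ends. It shows that $\mathsf N$ has covariance $\Gamma_0$, the corresponding Green function, and mean
$$
\sum_{X_i\in J}\Gamma_0(\cdot,X_i)s(\varepsilon_i)+m-\hat m .
$$
This mean has $*$-norm $O_\prec(1)$. Thus the set $\mathcal S=\{\|\zeta\|_*\le n^{1/100}\}$ satisfies $\mathsf N(\mathcal S^c)\le\exp(-n^{1/100})$.

At $x$, boundary effects are at most $\exp(-Tn^{-o(1)})$, as is the contribution to $\Delta_n(x)$ from observations outside $J$. The convolution formula gives $|m(x)-\hat m(x)|\prec T^{-3/2}T^{-1/2}=T^{-2}$. Therefore, under $\mathsf N$,
$$
\zeta(x)\sim\mathrm N_k\big(\Delta_n(x)+O_\prec(T^{-2}),\ (1+o(1))V_n(x)\big). \tag{5.13}
$$

On $\mathcal S$, Lemma 5(b) gives $\ell_J=\Lambda_J(\zeta)+R_J(D)+o(1)$, since $T^{-1/2}n^{3/100}$ is a negative power of $n$. The term $R_J(D)$ is fixed by the conditioning. Also $|W|\prec T$ on $J$, so $\int_J|W|^2$ varies by $o(1)$ over $\mathcal S$. It follows that the conditional posterior given $\mathcal S$ has density $1+o(1)$ with respect to $\mathsf N(\cdot\,|\,\mathcal S)$, uniformly.

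By translation equivariance and (5.12),
$$
Q_{Y|x}(u)=Q^\star_{Y|x}(u)+\zeta(x)+O_\prec(T^{-2}),
$$
and the remainder depends only on the conditioning variables. The standard deviations in (5.13) have order $T^{-3/2}N^{-1/4}$, so shifts of size $O_\prec(T^{-2})$ are negligible in total variation.

Now average over the conditioning variables. Since $\mathcal E_n\subset\mathcal S$, the distance in the theorem is at most $o(1)+C\Pi_n(\mathcal E_n^c)$, uniformly in $x$ and $u$.

Finally, $\Delta_n(x)$ is a sum of independent centered vectors. Using $V_n=(\omega/2N)A_n^{-1}$, its covariance is
$$
(1+o(1))\,np(x)\,V_n\mathcal IA_n^{-1}V_n=(\tfrac12+o(1))V_n .
$$
After standardization, the sum of the third absolute moments is $O_\prec(n^{-1/4})$. Lyapunov's theorem completes the proof. ∎

*Proof of Theorem 2.* Write $\varsigma(x)=V_n(x)_{jj}^{1/2}$.

(a) By Theorem 1, the endpoints of $C_n(x)$ are
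$$
Q^\star_{Y|x}(u)_j+\Delta_n(x)_j\pm(z_0+o_P(1))\varsigma(x).
$$
The ratio $\Delta_n(x)_j/\varsigma(x)$ is asymptotically $\mathrm N(0,1/2)$, which gives the coverage.

(b) By the uniformity in Theorem 1, the band has center $Q^\star_{Y|x}(u)_j+\Delta_n(x)_j+o_P(\varsigma(x))$ and half-width $(2z_0+o_P(1))b_n\varsigma(x)$, uniformly on $\mathfrak X_0$.

Bernstein's inequality gives
$$
\mathrm P\big(|\Delta_n(x)_j|>\varsigma(x)\sqrt{0.55\log n}\big)\le n^{-0.55+o(1)} .
$$
Apply this on a grid of mesh $n^{-0.52}$. On $\Omega$, the argument of Lemma 6(d) bounds the increments of $\Delta_n$ between neighboring points by $O_\prec(n^{-0.26})=o(\varsigma)$. Hence
$$
\sup_{x\in\mathfrak X_0}|\Delta_n(x)_j|/\varsigma(x)\le\sqrt{0.55\log n}+o_P(1).
$$

It remains to bound $b_n$ below. Condition on $w,q,\alpha,D$ and on the values of $\bar Z$ at the block endpoints. The paths in different blocks are then independent under the posterior. Apply the comparison in the proof of Theorem 1 to each block inside $\mathfrak X_0$.

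Given $\mathcal S$, the quantile at the midpoint $x$ of such a block falls outside any prescribed interval of half-width $(1+o(1))\varsigma(x)\sqrt{0.6\log n}$ with probability at least $n^{-0.3-o(1)}$. There are at least $n^{1/3}/C$ such blocks. A band of this width therefore has posterior probability at most
$$
\Pi_n(\mathcal E_n^c)+\exp\big(-n^{1/3-0.3-o(1)}\big)=o_P(1).
$$
So $2z_0b_n>\sqrt{0.6\log n}$ with probability tending to one. Since $0.6>0.55$, the band contains the true curve. ∎
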